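# Network-Independent Rates for Federated Learning in Function Space: Tight Bounds via Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the convergence rate of the function-space meta-algorithm that Taya, Nishio, Morikura, and Yamamoto proposed for decentralized federated learning. For $n$ devices, spectral gap $\gamma$, and data skew $S$, their theorem gives an error of order $n^{1/4}\sqrt{S/(\gamma T)}$ after $T$ rounds. The general theory of distributed subgradient methods gives $\sqrt{S/(\gamma T)}$. We prove that the same algorithm attains $\sqrt{S/T}$ at its last iterate, with the network appearing only in an exponentially decaying term. The key step is a pointwise comparison with one subgradient method whose step sizes are read along a random walk. We also prove lower bounds for every connected graph and every nonincreasing learning rate. They show that $\sqrt{S/T}$ cannot be improved and that the remaining cost of the network is the time a random walk needs to reach a fraction of order $1/S$ of the devices. When local steps are allowed, the number of exchanges becomes logarithmic in the inverse accuracy.

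## I. Introduction

Devices in a multi-hop network can train a predictor together without a server and without revealing their data. If they use different model architectures, they cannot average parameters, but they can average predictions. Taya et al. [1] built consensus-based multi-hop federated distillation (CMFD) on this observation. They modeled it by a *meta-algorithm* that alternates a functional subgradient step with an average over adjacent devices.

Their main result, [1, Theorem 2], bounds the excess loss of the best mean function found in $T$ rounds. Let $R$ be the initial distance to the optimum, $K$ a Lipschitz constant of the local losses, and $S$ a bound on the densities of the local data distributions with respect to the global one. With a tuned learning rate, the leading term of their bound has order

$$
RK\,n^{1/4}\sqrt{\frac{S}{\gamma T}}. \tag{1}
$$

Three issues remain open after this result and the related literature.

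*Network factor in the leading term.* The general theory [2], [3] removes $n^{1/4}$ from (1) but keeps $\gamma$. On a ring, this multiplies the number of rounds by $n^2$ at every accuracy.

*Output of individual devices.* No device holds the mean function, and none can tell which round was best. A guarantee for the final local functions is preferable.

*Tightness.* An upper bound does not show whether the skew and the topology really slow the algorithm.

We resolve these issues using a property of the function-space model: at a fixed input, all local losses are nonnegative multiples of one convex function. This lets us trace a prediction backward in time along a random walk. The distance between devices never has to be estimated.

**Table I.** Orders of the cost of reaching excess loss $\delta RK$, for a common initial function and equal Lipschitz constants. Leading terms are shown for earlier work. The parameters $\Lambda\ge\gamma/(2S)$ and $H_S$ are defined in Section IV.

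| Result | Method | Subgradient steps | Exchanges |
|---|---|---|---|
| [1] | Meta-algorithm | $S\sqrt n/(\gamma\delta^2)$ | Same |
| [3] | Distributed subgradient | $S/(\gamma\delta^2)$ | Same |
| [6] | Primal–dual | $S/\delta^2$ | $\sqrt{S/\gamma}/\delta$ |
| Theorem 1 | Meta-algorithm | $S/\delta^2+\Lambda^{-1}\ln(1/\delta)$ | Same |
| Corollary 1 (lower bound, worst device) | Meta-algorithm | $S/\delta^2+H_S(\delta)$ | Same |
| Corollary 2 | Meta-algorithm with local steps | $S/\delta^2+\Lambda^{-1}\ln(1/\delta)$ | $\Lambda^{-1}\ln(1/\delta)$ |

We make four contributions.

1. We prove a last-iterate bound whose leading term is $11RK\sqrt{S/T}$ on every connected graph. The learning rate does not depend on the graph. We also obtain an asymptotic constant that equals the optimal centralized one for identically distributed data.
2. For arbitrary nonincreasing learning rates, we reduce the factor $\sqrt n/\gamma$ in the error floor of [1] to $O(\ln(\ln(2n)/\gamma))$.
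3. We prove lower bounds on every graph. For small $\delta$, they match the upper bound on the number of rounds up to absolute constants and a factor of two in $S$.
4. We show that local steps reduce the dependence of the number of exchanges on the accuracy to $\ln(1/\delta)$. The optimal methods for general objectives require $1/\delta$.

Section II reviews earlier work, and Section III fixes the model. Section IV states the results, Section V evaluates them on specific networks, and Section VI concludes. The proofs are in the appendices.

## II. Related works

*Learning in function spaces.* The model and algorithm studied here are those of [1]. Taya et al. [8] later developed a function-space version of the alternating direction method of multipliers. Fang et al. [9] studied asynchronous gossip distillation as a contraction in a shared output space. Our subject is the worst-case rate of the original meta-algorithm.

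*Distributed optimization.* The distributed subgradient method is due to Nedić and Ozdaglar [2]. For $G$-Lipschitz objectives, tuning the bound in [3] gives $O(RG/\sqrt{\gamma T})$; in our setting, $G=\sqrt S K$. The two results closest to ours are the following. Olshevsky [4] proved asymptotic network independence for steps $t^{-\beta}$ with $1/2<\beta<1$, at the slower rate $T^{-(1-\beta)}$. He also showed that network independence can fail at $\beta=1/2$ for general objectives. Wu et al. [5] obtained $O(1/\sqrt T)$ for the last local iterate, with a network-dependent constant. In the function-space model, we obtain the optimal exponent, network independence, and the last iterate together.

Primal–dual methods [6], [7] use additional variables and inner iterations. The method of [6] has a network-independent subgradient count, and its $1/\delta$ dependence in the number of exchanges is unavoidable for general local objectives. Refined topology bounds are also available for smooth objectives [10], [11]. We assume no smoothness.

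*Last iterates.* Linearly decaying learning rates were analyzed for centralized methods by Zamani and Glineur [12] and Defazio et al. [13]. The Moreau envelope with parameter equal to twice the remaining step sum appears as a potential in Grimmer and Shen [14] and Condat and Richtárik [15]. We use this potential with a random parameter adapted to a backward walk. Our hard instance introduces one coordinate per round, as do classical constructions and that of Harvey et al. [16]. The new feature is that it keeps all data holders on the same piece of an auxiliary function on an arbitrary graph.

*Random walks.* The duality between averaging and backward random walks is standard. Hitting times of large sets were related to mixing by Peres and Sousi [17] and Oliveira [18]. Lemma 3(c) adapts the maximal-function argument of Basu, Hermon, and Peres [19]. Lemma 3(b) uses the tilted-matrix method for Markov chain tail bounds [20].

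## III. Problem statement

Let $\mathcal U=\{1,\dots,n\}$, $n\ge2$, be the vertices of a connected undirected graph with Laplacian $L$ and maximum degree $\Delta$. As in [1], the sharing rate satisfies $0<\varepsilon\le1/(2\Delta)$. Thus $P=I-\varepsilon L$ is symmetric and stochastic, with $P_{ii}\ge1/2$. We write $\gamma$ for the second smallest eigenvalue of $I-P$.

Device $i$ has a probability measure $\mu_i$ on the input space $\mathcal X$. Put $\mu=\frac1n\sum_i\mu_i$ and $\nu_i=d\mu_i/d\mu$. For some $S\in[1,n]$, we have almost everywhere

$$
0\le\nu_i(x)\le S,\qquad \frac1n\sum_i\nu_i(x)=1. \tag{2}
$$

Predictions take values in $\mathbb R^M$. The cost $l(y,y')$ is measurable, and continuous in $y$. Given the ground truth $f^\star\in L^2_\mu$, the losses are

$$
\mathsf L_{\mu_i}(f)=\int l(f(x),f^\star(x))\,d\mu_i,\qquad \mathsf L_\mu=\frac1n\sum_i\mathsf L_{\mu_i}.
$$

The function $f^\star$ minimizes $\mathsf L_\mu$, and the excess loss is $\mathcal E(f)=\mathsf L_\mu(f)-\mathsf L_\mu(f^\star)$. We keep the two assumptions of [1].

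**Assumption 1.** Each $\mathsf L_{\mu_i}:L^2_{\mu_i}\to\mathbb R$ is convex.

**Assumption 2.** Each $\mathsf L_{\mu_i}$ is $K_i$-Lipschitz in the norm of $L^2_{\mu_i}$.

For initial functions $f_i^1\in L^2_\mu$, put $r(x)=\max_i\|f_i^1(x)-f^\star(x)\|$. Let $R,K>0$ satisfy

$$
\int r^2\,d\mu\le R^2,\qquad \frac1n\sum_iK_i^2\le K^2. \tag{3}
$$

For a common initial function, $R$ bounds its distance to $f^\star$. We call a problem satisfying these conditions an *$(S,R,K)$-instance*.

## IV. Consensus-based learning as a random walk

### A. Meta-algorithm in a function space

In round $t$, device $i$ selects a subgradient $d_i^t\in\partial\mathsf L_{\mu_i}(f_i^t)$ in $L^2_{\mu_i}$. The local update and the aggregation of [1] combine into

$$
f_j^{t+1}=\sum_iP_{ji}\bigl(f_i^t-\eta_t\nu_id_i^t\bigr), \tag{4}
$$

where $\eta_t\ge0$. The mean function is $\bar f_t=\frac1n\sum_if_i^t$. All upper bounds below hold for every choice of subgradients.

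We first pass from functionals to individual inputs. Define

$$
\phi^x(y)=l(y,f^\star(x))-l(f^\star(x),f^\star(x)),
$$

and let $k(x)$ be its least Lipschitz constant.

**Lemma 1.** For $\mu$-almost every $x$, the function $\phi^x$ is convex and nonnegative, and $d_i^t(x)\in\partial\phi^x(f_i^t(x))$ whenever $\nu_i(x)>0$. Moreover, $\int k^2d\mu_i\le K_i^2$, and hence $\int k^2d\mu\le K^2$.

*Proof.* See Appendix B.

Fix such an $x$ with $k(x)<\infty$, and omit it from the notation. The Moreau envelope of $\phi$ is the convex function

$$
\phi_\lambda(y)=\min_p\Bigl\{\phi(p)+\frac{\|y-p\|^2}{2\lambda}\Bigr\}.
$$

Let $X_0,X_1,\dots$ be the Markov chain on $\mathcal U$ with transition matrix $P$. A subscript $j$ on $\mathbb P$ or $\mathbb E$ means $X_0=j$, and a subscript $\pi$ means that $X_0$ is uniform. Fix $T\ge0$ and $\lambda_0>0$. Put $a_s=\eta_{T+1-s}\nu_{X_s}$ for $1\le s\le T$, and define, for $0\le s\le T$,

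$$
\lambda_s=\lambda_0+2\sum_{u=1}^sa_u,\qquad
C_s=\lambda_0+\sum_{u=1}^s\frac{a_u^2}{\lambda_{u-1}},\qquad
Y_s=f_{X_s}^{T+1-s}(x).
$$

**Lemma 2.** For any law of $X_0$, the process $Z_s=\phi_{\lambda_s}(Y_s)+k^2C_s/2$ is a submartingale with $Z_0\ge\phi(Y_0)$. Consequently,

$$
\mathbb E\,\phi\bigl(f_{X_0}^{T+1}(x)\bigr)\le
\mathbb E\Bigl[\min\Bigl\{kr,\frac{r^2}{2\lambda_T}\Bigr\}+\frac{k^2}2C_T\Bigr]. \tag{5}
$$

This remains true if round $t$ uses any row-stochastic matrix $P_t$ and step $s$ of the walk uses $P_{T+1-s}$.

*Proof.* See Appendix C.

The network therefore affects the bound only through the densities seen by the walk. Appendix A illustrates this in a toy model.

### B. Convergence analysis of the meta-algorithm

By (2), every input is covered by at least $n/S$ devices. We need two measures of how quickly such a set is reached. For $B\subseteq\mathcal U$, let $\tau_B=\min\{s\ge0:X_s\in B\}$, and define

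$$
q_S(t)=\max_{j,\ |B|\ge n/S}\mathbb P_j(\tau_B>t),\qquad
H_S(\delta)=\min\{t:q_S(t)\le\delta\}.
$$

For vectors on $\mathcal U$, let $\langle g,h\rangle_\pi=\frac1n\sum_ig_ih_i$ and $\mathcal D(h)=\langle h,(I-P)h\rangle_\pi$. Define

$$
\Lambda=\min\Bigl\{\frac{\mathcal D(h)}{\|h\|_\pi^2}:\ h\ne0,\ h\text{ vanishes on at least }\frac n{2S}\text{ devices}\Bigr\}.
$$

**Lemma 3.**

(a) We have $\gamma/(2S)\le\Lambda\le\min\{\gamma,1/2\}$ and $e^{-2\Lambda t}\le(1-\Lambda)^t\le q_{2S}(t)$.

(b) If $\nu$ satisfies (2), $w_1,\dots,w_s\in[0,1]$, and $W=\sum_uw_u$, then

$$
\mathbb P_\pi\Bigl(\sum_{u=1}^sw_u\nu_{X_u}\le\frac W{10}\Bigr)\le e^{-\Lambda W/5}.
$$

(c) If $h\in[0,1]^n$ and $N\ge2t$, then $(P^Nh)_j\le\frac1n\sum_ih_i+3q_{2S}(t)$ for every $j$.

*Proof.* See Appendix D.

Our main result uses the linearly decaying learning rate

$$
\eta_t=\eta\max\Bigl\{0,\,1-\frac{t-1}T\Bigr\}. \tag{6}
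$$

After round $T$, the devices only aggregate.

**Theorem 1.** Let $T\ge S$, and use (6) with $\eta=R/(K\sqrt{ST})$. Every $(S,R,K)$-instance satisfies

$$
\mathcal E(\bar f_{T+1})\le\frac1n\sum_j\mathcal E(f_j^{T+1})
\le RK\Bigl(11\sqrt{\frac ST}+3e^{-\Lambda T/10}\Bigr) \tag{7}
$$

and

$$
\max_j\mathcal E(f_j^{2T+1})
\le RK\Bigl(11\sqrt{\frac ST}+12\ln(3S)\,q_{2S}(\lfloor T/20\rfloor)\Bigr). \tag{8}
$$

*Proof.* See Appendix E.

Since $\Lambda\ge\gamma/(2S)$, the right-hand side of (7) is always $O(RK\sqrt{S/(\gamma T)})$. Once its exponential term is dominated, it improves the order of the general bound by $\gamma^{-1/2}$ and that of (1) by $n^{1/4}\gamma^{-1/2}$.

For long runs, the maximal density can be replaced by a second moment. Define

$$
\chi(x)=\frac1n\sum_i\nu_i(x)^2\in[1,S],\qquad K_\chi^2=\int k^2\chi\,d\mu\le SK^2.
$$

**Theorem 2.** There is a sequence $\xi_T\to0$, depending only on $P$, with the following property. If $K_\chi>0$ and (6) is used with $\eta=R/(K_\chi\sqrt T)$, then

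$$
\max_j\mathcal E(f_j^{T+1})\le(1+\xi_T)\frac{RK_\chi}{\sqrt T}.
$$

*Proof.* See Appendix F.

For identically distributed data, $\chi=1$. Every device then asymptotically attains the optimal centralized guarantee $RK/\sqrt{T+1}$ of [12], including its constant.

The next result has the same form as [1, Theorem 2] and needs no fixed horizon.

**Theorem 3.** Let $\eta_1\ge\eta_2\ge\dots>0$. Put $m_0=\lceil5\ln(2n)/\Lambda\rceil$ and $\ell_0=1+\ln(1+2m_0/S)$. For every $T\ge1$,

$$
\min_{t\le T}\mathcal E(\bar f_t)\le
\frac{10R^2+(10+\ell_0)SK^2\sum_{t=1}^T\eta_t^2+m_0\eta_1(2RK+\ell_0SK^2\eta_1)}{\sum_{t=1}^T\eta_t}.
$$

*Proof.* See Appendix G.

For a constant learning rate $\eta$, the limiting error is at most $(10+\ell_0)SK^2\eta$, where $\ell_0\le1+\ln(3+20\ln(2n)/\gamma)$. The corresponding network factor in [1] has order $\sqrt n/\gamma$.

### C. Lower bounds for the meta-algorithm

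We consider nonincreasing learning rates, the class used in [1].

**Theorem 4.** Fix any network as in Section III, $S\in[1,n]$, $R,K>0$, and $\eta_1\ge\dots\ge\eta_T\ge0$. Each statement below holds for some $(S,R,K)$-instance with a common initial function and output dimension $T+2$, and for some choice of subgradients.

(a) Every convex combination $f$ of $\bar f_1,\dots,\bar f_{T+1}$ satisfies

$$
\mathcal E(f)\ge\frac{RK}{68}\min\Bigl\{1,\sqrt{\frac ST}\Bigr\}.
$$

(b) Some device $j$ satisfies $\mathcal E(f_j^{T+1})\ge RK\,q_S(T)/24$.

*Proof.* See Appendix H.

Part (a) covers the best iterate, the last iterate, and all time averages of the mean function. Its instance has $K_i=K$ for every $i$. The instance in (b) has unequal $K_i$, as (3) permits.

Let $T^\star(\delta)$ be the least $T$ for which some nonincreasing learning rate guarantees $\max_j\mathcal E(f_j^{T+1})\le\delta RK$ for all $(S,R,K)$-instances and all choices of subgradients.

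**Corollary 1.** There are absolute constants $c,C>0$ such that, on every network and for $0<\delta\le1/(600\ln(3S))$,

$$
c\Bigl(\frac S{\delta^2}+H_S(\delta)\Bigr)\le T^\star(\delta)\le
C\Bigl(\frac S{\delta^2}+H_{2S}(\delta)\Bigr).
$$

*Proof.* See Appendix I.

### D. Local steps between exchanges

CMFD performs several local updates before each exchange. The corresponding version of (4) uses $P$ when $t$ is a multiple of an integer $J$, and uses the identity matrix otherwise.

**Corollary 2.** If $T=JN\ge S$, then (7) holds for this version with $e^{-\Lambda N/10}$ in place of $e^{-\Lambda T/10}$. In particular, for $0<\delta\le1$, an average excess loss of at most $\delta RK$ is reached with

$$
N=\lceil10\Lambda^{-1}\ln(6/\delta)\rceil
$$

exchanges and at most $484S/\delta^2+N$ subgradient steps per device.

*Proof.* See Appendix I.

This is consistent with the communication lower bound of [6], whose local objectives are not reweightings of a common cost.

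## V. Performance comparison

### A. Ring networks

Take a ring with $n\ge3$, $\varepsilon=1/4$, and $S\ge2$. Here $\gamma=\sin^2(\pi/n)$. The bound (1) requires order $Sn^{5/2}/\delta^2$ rounds, and the general theory requires order $Sn^2/\delta^2$.

The expected time to hit a vertex at distance $d$ is $2d(n-d)\le n^2/2$. Hence $q_{2S}(n^2)\le1/2$, and the Markov property gives $H_{2S}(\delta)\le n^2\lceil\log_2(1/\delta)\rceil$.

Conversely, the restriction of $P$ to an arc of $\lfloor n/2\rfloor$ vertices has largest eigenvalue at least $\cos^2(\pi/n)$. Taking $B$ to be the complement of the arc gives $q_S(t)\ge\cos^{2t}(\pi/n)$. In the range of Corollary 1, we conclude that

$$
T^\star(\delta)=\Theta\Bigl(\frac S{\delta^2}+n^2\ln\frac1\delta\Bigr).
$$

Thus the costs of the skew and of the ring add, whereas the earlier bounds multiply them.

### B. General networks

If $\gamma$ is bounded below by an absolute constant, (7) gives $O(S/\delta^2)$ rounds for the average excess loss, independently of $n$. On an arbitrary graph, the same order holds whenever $\delta^2\ln(6/\delta)\le\gamma$. By Theorem 4(a), this order is optimal for $\delta<1/68$, even on the complete graph.

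## VI. Conclusion

We analyzed the function-space meta-algorithm by following each prediction along a backward random walk. Its optimal leading rate under nonincreasing learning rates is $RK\sqrt{S/T}$ on every connected graph. The topology adds a hitting time to the number of rounds. With local steps, the number of exchanges is logarithmic in the inverse accuracy.

Two small gaps remain in Corollary 1: the difference between $H_S$ and $H_{2S}$, and the logarithmic restriction on $\delta$. The lower bounds concern the recursion (4) and use an output dimension that grows with $T$. They do not apply to other methods, such as those that exchange the supports of the local distributions. Finally, like the theorems of [1], our results assume exact operations in a function space. Controlling the approximation made by neural distillation is a separate problem.

## Appendix A. Toy model

Let $\phi(y)=y^2/2$ for $|y|\le1$, and $\phi(y)=|y|-1/2$ otherwise. Suppose that all devices start at $1$ and that $\eta_tS\le1$. The predictions remain in $[0,1]$, and expanding (4) gives

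$$
f_j^{T+1}(x)=\mathbb E_j\prod_{s=1}^T(1-a_s).
$$

Each path contributes one centralized run with step sizes $a_s$. From a uniform start, the expected sum of these steps is $\sum_t\eta_t$ on every graph. A path that never meets a data holder makes no progress. Lemma 2 extends this picture to general convex losses as an inequality.

## Appendix B. Proof of Lemma 1

Let $A\subseteq\mathcal X$ be measurable and $y,z\in\mathbb Q^M$. Apply Assumption 1, with a rational weight, to the two functions that equal $y$ and $z$ on $A$ and equal $f^\star$ elsewhere. Since $A$ is arbitrary, the corresponding convexity inequality for $\phi^x$ holds almost everywhere. There are countably many such inequalities, so continuity shows that $\phi^x$ is convex for almost every $x$.

In the same way, replacing $f^\star$ by $y$ on $A$ and using its optimality gives $\phi^x\ge0$. Replacing $f_i^t$ by $y$ on $A$ in the subgradient inequality gives, for $\mu_i$-almost every $x$ and all $y$,

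$$
\phi^x(y)\ge\phi^x(f_i^t(x))+\langle d_i^t(x),y-f_i^t(x)\rangle.
$$

This therefore holds $\mu$-almost everywhere on $\{\nu_i>0\}$.

Enumerate the ordered pairs $(y_m,z_m)$ of distinct rational points, and set

$$
\sigma_m(x)=\frac{\phi^x(z_m)-\phi^x(y_m)}{\|z_m-y_m\|},\qquad
k_N=\min\{N,\max\{0,\sigma_1,\dots,\sigma_N\}\}.
$$

Then $k_N\uparrow k$. Let $m=m(x)$ be the first index that maximizes $\sigma_m(x)$ over $m\le N$. Define the bounded measurable functions

$$
f(x)=z_m,\qquad h(x)=k_N(x)\frac{z_m-y_m}{\|z_m-y_m\|}.
$$

Slopes of a convex function are nondecreasing along a line, so $\phi^x(f+h)-\phi^x(f)\ge k_N^2$. Assumption 2 now gives

$$
\int k_N^2\,d\mu_i\le K_i\Bigl(\int k_N^2\,d\mu_i\Bigr)^{1/2}.
$$

Monotone convergence completes the proof. ∎

## Appendix C. Proof of Lemma 2

We first show that, for $g\in\partial\phi(y)$, $a\ge0$, and $\lambda>0$,

$$
\phi_\lambda(y-ag)\le\phi_{\lambda+2a}(y)+\frac{a^2k^2}{2\lambda}. \tag{9}
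$$

Fix $p$ and put $\theta=a/(\lambda+a)$. Use the point $(1-\theta)p+\theta y$ in the definition of $\phi_\lambda(y-ag)$. Since $a(1-\theta)/\lambda=\theta$, convexity gives

$$
\phi_\lambda(y-ag)\le\phi(p)+\theta\bigl[\phi(y)-\phi(p)-\langle g,y-p\rangle\bigr]
+\frac{\lambda\|y-p\|^2}{2(\lambda+a)^2}+\frac{a^2k^2}{2\lambda}.
$$

The bracket is nonpositive, and $\lambda/(\lambda+a)^2\le1/(\lambda+2a)$. Minimizing over $p$ proves (9). For $a=0$, (9) holds for any vector $g$.

Let $\mathcal F_s=\sigma(X_0,\dots,X_s)$ and $g_s=d_{X_s}^{T+1-s}(x)$. The recursion (4) says that

$$
Y_{s-1}=\mathbb E[Y_s-a_sg_s\mid\mathcal F_{s-1}].
$$

The parameter $\lambda_{s-1}$ is $\mathcal F_{s-1}$-measurable. Jensen's inequality and (9) therefore give

$$
\phi_{\lambda_{s-1}}(Y_{s-1})\le
\mathbb E\Bigl[\phi_{\lambda_s}(Y_s)+\frac{k^2a_s^2}{2\lambda_{s-1}}\Bigm|\mathcal F_{s-1}\Bigr].
$$

This is the submartingale property. Only row-stochasticity of the matrix in each round was used.

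For every $p$,

$$
\phi(y)\le\phi(p)+k\|y-p\|\le\phi(p)+\frac{\|y-p\|^2}{2\lambda_0}+\frac{\lambda_0k^2}2,
$$

so $\phi(Y_0)\le Z_0$. Finally, choosing $p=Y_T$ or $p=f^\star(x)$ shows that $\phi_{\lambda_T}(Y_T)\le\min\{kr,r^2/(2\lambda_T)\}$. Thus $\mathbb EZ_0\le\mathbb EZ_T$ implies (5). ∎

## Appendix D. Proof of Lemma 3

We have $P=(I+Q)/2$ with $Q$ symmetric and stochastic. In particular, $P$ is positive semidefinite.

*(a)* Write $\bar h=\frac1n\sum_ih_i$. If $h$ vanishes on at least $n/(2S)$ devices, the Cauchy–Schwarz inequality gives $\bar h^2\le(1-\frac1{2S})\|h\|_\pi^2$. Hence

$$
\mathcal D(h)\ge\gamma(\|h\|_\pi^2-\bar h^2)\ge\frac\gamma{2S}\|h\|_\pi^2.
$$

The indicator of one device shows that $\Lambda\le1/2$. Next, take an eigenvector $h$ of $P$ with eigenvalue $1-\gamma$, signed so that at least half of its entries are nonpositive. Its positive part is nonzero and satisfies $Ph_+\ge(1-\gamma)h_+$. Thus $\Lambda\le\gamma$.

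Let $B$ be the zero set of a minimizer in the definition of $\Lambda$. The restriction of $P$ to $\mathcal U\setminus B$ has largest eigenvalue $1-\Lambda$. The row sums of its $t$th power are $\mathbb P_j(\tau_B>t)$, so $(1-\Lambda)^t\le q_{2S}(t)$. Also, $1-\Lambda\ge e^{-2\Lambda}$ because $\Lambda\le1/2$.

*(b)* Let $h\ge0$, and let $c$ be a median of $h$ under the weights $\nu_i/n$. The set $\{h\le c\}$ has weight at least $1/2$, so it contains at least $n/(2S)$ devices. Since $\mathcal D(h)=\frac1{2n}\sum_{i,j}P_{ij}(h_i-h_j)^2$, we have

$$
\Lambda\|(h-c)_+\|_\pi^2\le\mathcal D((h-c)_+)\le\mathcal D(h).
$$

The set $\{h\ge c\}$ also has weight at least $1/2$, so $c^2\le2\langle h,\nu h\rangle_\pi$. Combining these bounds with $h^2\le2(h-c)_+^2+2c^2$ yields

$$
\mathcal D(h)+2\Lambda\langle h,\nu h\rangle_\pi\ge\frac\Lambda2\|h\|_\pi^2. \tag{10}
$$

For $w\in[0,1]$, let $D_w=\operatorname{diag}(e^{-2\Lambda w\nu_i})$. Let $\rho\in(0,1]$ and $h>0$ be the Perron eigenvalue and eigenvector of $D_wP$. From $Ph\ge\rho(1+2\Lambda w\nu)h$ and (10),

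$$
(1-\rho)\|h\|_\pi^2\ge\mathcal D(h)+2\rho w\Lambda\langle h,\nu h\rangle_\pi
\ge\frac{\rho w\Lambda}2\|h\|_\pi^2.
$$

Since $w\Lambda/2\le1/4$, it follows that

$$
\|P^{1/2}D_wP^{1/2}\|=\rho\le(1+w\Lambda/2)^{-1}\le e^{-2w\Lambda/5}.
$$

Using $P^{1/2}\mathbf 1=\mathbf 1$, we obtain

$$
\mathbb E_\pi e^{-2\Lambda\sum_uw_u\nu_{X_u}}
=\Bigl\langle\mathbf 1,\prod_{u=1}^s\bigl(P^{1/2}D_{w_u}P^{1/2}\bigr)\mathbf 1\Bigr\rangle_\pi
\le e^{-2\Lambda W/5}.
$$

Markov's inequality proves (b).

*(c)* By (a), $(1-\gamma)^t\le q_{2S}(t)$. If $\gamma<1/(t+1)$, then $q_{2S}(t)\ge1/e$ and the claim is trivial.

Otherwise, $z(1-z)^s$ is nonincreasing on $[\gamma,1]$ for every $s\ge t$. Define $h^\#=\sum_{s\ge t}|P^s(I-P)h|$, with absolute values taken entrywise. The spectral theorem and $\|h-\bar h\|_\pi\le1/2$ give

$$
\|h^\#\|_\pi\le\frac12\sum_{s\ge t}\gamma(1-\gamma)^s=\frac12(1-\gamma)^t.
$$

Thus $B=\{i:h_i^\#\le(1-\gamma)^t\}$ contains at least $3n/4$ devices. By telescoping, $|(P^sh)_i-\bar h|\le(1-\gamma)^t$ for $i\in B$ and $s\ge t$. Applying the strong Markov property on $\{\tau_B\le t\}$ gives

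$$
(P^Nh)_j\le\bar h+(1-\gamma)^t+\mathbb P_j(\tau_B>t)\le\bar h+2q_{2S}(t).\qquad∎
$$

## Appendix E. Proof of Theorem 1

Because $z\le\ln(1+2z)$ on $[0,1]$, we have

$$
\frac{a_s}{\lambda_{s-1}}\le\ln\frac{\lambda_s}{\lambda_{s-1}}
\quad\text{whenever }a_s\le\lambda_0. \tag{11}
$$

Apply Lemma 2 with $\lambda_0=\eta S$. Here $a_s=\eta s\nu_{X_s}/T\le\eta Ss/T$. Inequality (11) and summation by parts give

$$
C_T\le\eta S\Bigl(1+\frac1T\sum_{s=0}^{T-1}\ln\frac{\lambda_T}{\lambda_s}\Bigr). \tag{12}
$$

First let $X_0$ be uniform. Lemma 3(b) with $w_u=u/s$ shows that

$$
\mathbb P_\pi\Bigl(\sum_{u=1}^su\nu_{X_u}\le\frac{s^2}{20}\Bigr)\le e^{-\Lambda s/10}. \tag{13}
$$

Outside this event, $\lambda_s\ge\eta s^2/(10T)$. In addition, $\mathbb E_\pi\lambda_T=\eta(S+T+1)\le3\eta T$.

Put $\sigma=\sqrt{S/T}$, $\ell=\ln(3T/S)$, and $z=\Lambda T/10$. By Jensen's inequality and $\lambda_s\ge\eta S$, for $s\ge1$,

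$$
\mathbb E_\pi\ln\frac{\lambda_T}{\lambda_s}
\le\mathbb E_\pi\ln\frac{3\eta T}{\lambda_s}
\le\ln\frac{30T^2}{s^2}+\ell e^{-\Lambda s/10}.
$$

For $s=0$, the expectation is at most $\ell$. We have $\sum_{s=1}^T\ln(T/s)\le T$ and $\sum_{s\ge0}e^{-\Lambda s/10}\le11/\Lambda$. Since $3+\ln30<6.42$, inequality (12) yields

$$
\mathbb E_\pi C_T\le\eta S\bigl(6.42+\ell\min\{1,1.1/z\}\bigr).
$$

By (13) with $s=T$, the expected minimum in (5) is at most $kre^{-z}+5r^2/(\eta T)$. Integrate (5) over $x$, using Lemma 1 and $\int kr\,d\mu\le RK$. This gives

$$
\frac1{nRK}\sum_j\mathcal E(f_j^{T+1})
\le e^{-z}+8.21\sigma+\frac{\sigma\ell}2\min\{1,1.1/z\}.
$$

If $z\ge\ell/4$, the last term is at most $2.2\sigma$. Otherwise, since $\sigma=\sqrt3e^{-\ell/2}$, it is at most

$$
\frac{\sqrt3}2\bigl(\ell e^{-\ell/4}\bigr)e^{-\ell/4}\le\frac{2\sqrt3}{e}\,e^{-z}<2e^{-z}.
$$

This proves the second inequality in (7). The first follows from convexity.

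Next let $X_0=j$. On every path, $\lambda_T/\lambda_s\le T+2\le3T$. Equations (5) and (12) imply

$$
\frac{\mathcal E(f_j^{T+1})}{RK}\le1+\frac\sigma2\bigl(1+\ln(3T)\bigr)
\le\frac32+\frac1e+\frac12\ln(3S)\le3\ln(3S),
$$

where we used $\sigma\le1$ and $\sigma\ln(1/\sigma)\le1/e$.

Therefore, the vector $h_j=\mathcal E(f_j^{T+1})/(3RK\ln(3S))$ lies in $[0,1]^n$. The next $T$ rounds only aggregate. By convexity and Lemma 3(c) with $N=T$,

$$
\mathcal E(f_j^{2T+1})\le\frac1n\sum_i\mathcal E(f_i^{T+1})
+9RK\ln(3S)\,q_{2S}(\lfloor T/2\rfloor).
$$

Lemma 3(a) gives $e^{-\Lambda T/10}\le q_{2S}(\lfloor T/20\rfloor)$. Combining these bounds with (7) proves (8). ∎

## Appendix F. Proof of Theorem 2

Fix $\theta\in(0,1]$, and apply Lemma 2 with $\lambda_0=\theta\eta$. Define

$$
O_s=\min_i\ 2n\sum_{u=1}^{s-1}u\,\mathbf 1\{X_u=i\},\qquad
V_s=\frac{s^2}{\theta s+O_s}.
$$

These variables do not depend on the instance. Since the weights $\nu_i/n$ sum to one, $\lambda_{s-1}\ge\eta(\theta s+O_s)/T$ for $s\le T$. Hence

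$$
\frac1{\lambda_T}\le\frac{V_T}{\eta T},\qquad
C_T\le\theta\eta+\frac\eta T\sum_{s=1}^T\nu_{X_s}^2V_s. \tag{14}
$$

The ergodic theorem for finite irreducible chains and summation by parts give $O_s/s^2\to1$ almost surely. Thus $V_s\to1$ almost surely.

Apply (13) with $S=n$ to each vector $\nu=n\mathbf 1_{\{i\}}$, and use $\mathbb P_j\le n\mathbb P_\pi$. For $s\ge2$, this gives

$$
\mathbb P_j(V_s>40)\le n^2e^{-\gamma(s-1)/(20n)}.
$$

Since $V_s\le s/\theta$ always, it follows that $\mathbb E_j|V_s-1|\to0$. The chain is aperiodic, so $\mathbb E_j[V_s\mathbf 1\{X_s=i\}]\to1/n$ for all $i,j$. Consequently,

$$
\mathbb E_j[\nu_{X_s}^2V_s]\le(1+o(1))\chi(x),
$$

where the $o(1)$ term depends only on $P$, $\theta$, and $s$.

Substitute (14) into (5), integrate, and use $\chi\ge1$. We obtain

$$
\mathcal E(f_j^{T+1})\le(1+o(1))\Bigl(\frac{R^2}{2\eta T}+\frac{\eta K_\chi^2}2\Bigr)+\frac{\theta\eta K_\chi^2}2
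=\Bigl(1+\frac\theta2+o(1)\Bigr)\frac{RK_\chi}{\sqrt T}.
$$

The algorithm does not depend on $\theta$, so we may let $\theta$ tend to zero sufficiently slowly with $T$. ∎

## Appendix G. Proof of Theorem 3

Fix $x$, write $m=m_0$, and define

$$
U_t=\frac1n\sum_i\phi(f_i^t(x)),\qquad U_t^\nu=\frac1n\sum_i\nu_i\phi(f_i^t(x)).
$$

Aggregation does not increase the mean squared distance to $f^\star(x)$. The local step changes it by at most $-2\eta_tU_t^\nu+\eta_t^2Sk^2$. Summing over the rounds gives

$$
2\sum_{t=1}^T\eta_tU_t^\nu\le r^2+Sk^2\sum_{t=1}^T\eta_t^2. \tag{15}
$$

It remains to compare $U_t$ with the weighted losses. For $t>m$, apply Lemma 2 with horizon $t-1$, a uniform start, and $\lambda_0=S\eta_{t-m}$. By monotonicity of the learning rate, $a_s\le\lambda_0$ for $s\le m$. Inequality (11) and Jensen's inequality give

$$
\mathbb E_\pi C_m\le\lambda_0\bigl(1+\ln\mathbb E_\pi[\lambda_m/\lambda_0]\bigr)\le\ell_0S\eta_{t-m}.
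$$

Define adapted nonnegative weights that sum to one by

$$
\omega_s=\min\Bigl\{\frac{10\nu_{X_s}}m,\ 1-\sum_{u<s}\omega_u\Bigr\}\quad(1\le s<m),\qquad
\omega_m=1-\sum_{u<m}\omega_u.
$$

Let $A=\{\sum_{s=1}^m\nu_{X_s}\le m/10\}$. Then $\omega_m\le10\nu_{X_m}/m+\mathbf 1_A$. Lemma 3(b) gives $\mathbb P_\pi(A)\le1/(2n)$, and hence $\mathbb E_\pi[\mathbf 1_A\phi(Y_m)]\le U_{t-m}/2$.

In the identity

$$
\sum_{s=1}^m\omega_sZ_s=Z_0+\sum_{s=1}^m\Bigl(1-\sum_{u<s}\omega_u\Bigr)(Z_s-Z_{s-1}),
$$

the coefficient of each increment is nonnegative and $\mathcal F_{s-1}$-measurable. The expectation of the left-hand side is therefore at least $\mathbb E_\pi Z_0\ge U_t$. Using $\phi_\lambda\le\phi$ and $C_s\le C_m$, we obtain

$$
U_t\le\frac{10}m\sum_{s=1}^mU_{t-s}^\nu+\frac12U_{t-m}+\frac12\ell_0Sk^2\eta_{t-m}\qquad(t>m).
$$

For $t\le m$, inequality (5) with $\lambda_0=S\eta_1$ and the same estimate of $C_{t-1}$ gives $U_t\le kr+\ell_0Sk^2\eta_1/2$.

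Multiply these bounds by $\eta_t$ and sum over $t\le T$. Use $\eta_t\le\eta_{t-s}$, absorb the terms containing $U_{t-m}$, and apply (15). The result is

$$
\sum_{t=1}^T\eta_tU_t\le10r^2+(10+\ell_0)Sk^2\sum_{t=1}^T\eta_t^2
+m\eta_1(2kr+\ell_0Sk^2\eta_1).
$$

Integration over $x$ and the inequality $\mathcal E(\bar f_t)\le\int U_t\,d\mu$ finish the proof. ∎

## Appendix H. Proof of Theorem 4

### A. Construction at one input

Let $b_1\ge\dots\ge b_T\ge0$ and $0<\theta\le1/12$. Write a point of $\mathbb R^{T+2}$ as $(v,v',u_1,\dots,u_T)$. For the indices $t$ with $b_t>0$, define

$$
\psi_1(u)=-u_1,\qquad
\psi_t(u)=\frac{b_t}{4b_{t-1}}u_{t-1}-u_t-\frac{b_t}{12}\quad(t\ge2).
$$

Let $\psi$ be the maximum of zero and these functions, and put

$$
\Phi(v,v',u)=\psi(u)+\max\{\psi(u)/3,\ \theta v,\ \theta v'\}.
$$

The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi\ge\max\{0,\theta v\}$. It is $\sqrt2$-Lipschitz because $\|\nabla\psi_t\|\le\sqrt{17}/4$.

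Fix a nonempty set $B\subseteq\mathcal U$, and start every device at $(1,1,0)$. In round $t$, the devices in $B$ take a subgradient step on $\Phi$ with step size $b_t$. All devices then aggregate with $P$.

*Claim.* In every round $t$ with $b_t>0$, each device in $B$ has $\psi=\psi_t$ at its current point. If $t\ge2$, this value is at least $b_t/24$.

Given the claim at round $t$, one of the three affine minorants

$$
\tfrac43\psi_t,\qquad \psi_t+\theta v,\qquad \psi_t+\theta v' \tag{16}
$$

equals $\Phi$ at the current point. We choose its gradient as the subgradient. In round 1 the claim holds because $u=0$, and we choose the third function.

We prove the claim by induction on $t\ge2$. In each earlier round $s$, the $u$-part of the update direction at device $i$ is $\omega_i^s\nabla\psi_s$, where $\mathbf 1_B\le\omega^s\le\frac43\mathbf 1_B$. Regard $u_s$ as a vector indexed by devices. At the start of round $t$, we have $u_s=0$ for $s\ge t$. For $s=t-m$ with $m\ge1$,

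$$
u_s=b_sP^m\omega^s-\frac{b_{s+1}^2}{4b_s}P^{m-1}\omega^{s+1},
$$

where the second term is omitted if $m=1$.

Put $p_m=P^m\mathbf 1_B$. Since $P=(I+Q)/2$ and $P^2-P=(Q^2-I)/4$, we have entrywise

$$
p_m\ge\tfrac12p_{m-1},\qquad p_{m+1}\le p_m+\tfrac14\qquad(m\ge1).
$$

Together with $b_{s+1}\le b_s$, the first inequality gives

$$
\tfrac13b_sp_m\le u_s\le\tfrac43b_sp_m.
$$

We can now compare the pieces of $\psi$ at a device in $B$.

- The first piece satisfies $\psi_1=-u_1\le0$.
- An earlier piece, with $2\le s=t-m<t$, satisfies $\psi_s\le b_s(\frac13p_{m+1}-\frac13p_m-\frac1{12})\le0$.
- A later piece, with $s>t$, satisfies $\psi_s=-b_s/12\le0$.
- For the current piece, $u_{t-1}\ge b_{t-1}p_1\ge b_{t-1}/2$. Hence $\psi_t\ge b_t/8-b_t/12=b_t/24$.

This proves the claim.

A local step changes $v$ only if $t\ge2$ and the second function in (16) is selected. In that case $\theta v\ge\psi/3\ge b_t/72$, so the decrease satisfies

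$$
b_t\theta\le72\theta^2v\le v/2.
$$

Thus all values of $v$ remain in $[0,1]$. Aggregation preserves their mean $\bar v^t$, so

$$
\bar v^t\ge1-72\theta^2T|B|/n\qquad(t\le T+1). \tag{17}
$$

The local step leaves $v$ unchanged outside $B$ and nonnegative on $B$. Hence $v^{t+1}\ge P(\mathbf 1_{\mathcal U\setminus B}\,v^t)$, and iteration gives

$$
v_j^{T+1}\ge\mathbb P_j(\tau_B>T). \tag{18}
$$

To rescale the construction, let $w=n/|B|$ and $\nu=w\mathbf 1_B$. For $r,k>0$, define

$$
\phi(y)=\frac{rk}2\Phi\Bigl(\frac{\sqrt2\,y}r\Bigr),\qquad
y^1=\frac r{\sqrt2}(1,1,0),\qquad b_t=\frac{\eta_twk}r. \tag{19}
$$

Then $\phi$ is $k$-Lipschitz and $\|y^1\|=r$. In the variable $\sqrt2y/r$, the recursion (4) is exactly the process above. The function $\phi$ depends on $B$ only through $|B|$.

### B. Proof of part (a)

Let $b=\lceil n/S\rceil$, so that $w=n/b\in[S/2,S]$. Take $\mathcal X=\{1,\dots,n\}$ and $B_x=\{x+1,\dots,x+b\}$, with indices modulo $n$. Let $\mu_i$ be uniform on $\{x:i\in B_x\}$. Then $\mu$ is uniform and $\nu_i(x)=w\mathbf 1_{B_x}(i)$.

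Use (19) with $r=R$, $k=K$, and $\theta=\frac1{12}\min\{1,\sqrt{w/T}\}$. Set $f^\star=0$, $f_i^1\equiv y^1$, and $l(y,y')=\phi(y-y')$. This is an $(S,R,K)$-instance with $K_i=K$. The pointwise subgradients selected above define subgradients of the local functionals.

By (17), $\bar v^t\ge1/2$ at every input and every time $t\le T+1$. Convex combinations preserve this inequality. Since $\Phi\ge\theta v$, we conclude that

$$
\mathcal E(f)\ge\frac{RK\theta}4\ge\frac{RK}{48\sqrt2}\min\Bigl\{1,\sqrt{\frac ST}\Bigr\},
$$

and $48\sqrt2<68$.

### C. Proof of part (b)

We may assume that $q_S(T)>0$. Let $j$ and $B$ attain this value. Then $B\ne\mathcal U$, so $1<w\le S$.

Take $\mathcal X=\{0,1\}$, $p=1-1/S$, and $\mu_i(\{0\})=p\mathbf 1_B(i)$. Put $\alpha=\mu(\{0\})=p/w$. Then

$$
\nu_i(0)=w\mathbf 1_B(i),\qquad \nu_i(1)\le\frac1{1-p}=S.
$$

Use (19) with $r=R/\sqrt\alpha$, $k=K/\sqrt\alpha$, and $\theta=1/12$. Choose $f^\star(0)=0$ and $f^\star(1)\ne0$, and let $l(y,y')=\phi(y)\mathbf 1\{y'=0\}$. Start with $f_i^1(0)=y^1$ and $f_i^1(1)=f^\star(1)$.

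The local losses are convex, and the Cauchy–Schwarz inequality gives Assumption 2 with $K_i^2=k^2\mu_i(\{0\})$. Both conditions in (3) hold with equality. By (18),

$$
\mathcal E(f_j^{T+1})\ge\alpha\,\frac{rk}2\,\theta\,q_S(T)=\frac{RK}{24}q_S(T).\qquad∎
$$

## Appendix I. Proofs of the corollaries

*Corollary 1.* The Markov property gives $q_S(s+t)\le q_S(s)q_S(t)$, and likewise for $q_{2S}$.

For the upper bound, take $T=\max\{\lceil484S/\delta^2\rceil,\ 40H_{2S}(\delta)\}$. Then $q_{2S}(\lfloor T/20\rfloor)\le\delta^2$. The right-hand side of (8) is at most $RK(\delta/2+12\ln(3S)\delta^2)\le\delta RK$. Hence $T^\star(\delta)\le2T$.

For the lower bound, suppose that $T$ rounds suffice. By convexity, the mean function also has excess loss at most $\delta RK$. Theorem 4(a) forces $T\ge S/(68\delta)^2$. Theorem 4(b) forces $q_S(T)\le24\delta$, so $q_S(2T)\le576\delta^2\le\delta$. Thus $T\ge H_S(\delta)/2$. ∎

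*Corollary 2.* Use the time-varying form of Lemma 2. The backward walk is constant on each of the blocks $\{1,\dots,J\},\{J+1,\dots,2J\},\dots$, and moves according to $P$ between blocks. From a uniform start, its successive block positions form a stationary $P$-chain.

In $\sum_{u\le s}u\nu_{X_u}$, the total coefficient of each block is at most $Js$, and the coefficients sum to at least $s^2/2$. Divide them by $Js$ and apply Lemma 3(b). This gives (13) with $\Lambda/J$ in place of $\Lambda$. The rest of the proof of (7) uses only (5), (13), and the uniform law of each $X_s$, so it applies with the same replacement.

For the last assertion, let $T$ be the smallest multiple of $N$ that is at least $484S/\delta^2$. Each of the two error terms is then at most $\delta RK/2$. ∎
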